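\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\alg}{\textsc{ProbeOn}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\title{Optimal Logarithmic Regret in Partially Observable Linear Dynamical Systems without a Persistently Exciting Policy Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online control of an unknown, stable, partially observable linear system with Gaussian noise and changing strongly convex losses. The known $\mathrm{polylog}(T)$ regret bound for this problem requires every controller in the policy class to be persistently exciting. We remove this requirement. We assign an excitation level to each disturbance feedback policy and give an efficient algorithm, \alg, whose regret against the policies of a given length and of level at least $\lambda$ is $O(\lambda^{-1}\log(1+\lambda\sqrt T))$. This holds for every $\lambda$, and the algorithm knows neither $\lambda$ nor $T$. Once the length exceeds a threshold set by the dimensions, almost every policy has a positive level. The regret is then $O(\log T)$ against almost every policy and $O(\sqrt T)$ against all of them. The losses may be nonsmooth and adaptively chosen, and we prove a lower bound that matches in both $\lambda$ and $T$. For smooth losses fixed in advance, we show that the regret against exciting policies is at most $\tilde O(\sqrt T)-c\lambda T$, so it eventually decreases linearly.
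\end{abstract}

\section{Introduction}

An agent that regulates an unknown linear system from noisy outputs must learn the system from the same inputs that it uses to keep the loss small. Random inputs reveal the dynamics but are costly. Feedback inputs are cheap but may reveal too little. For strongly convex losses that change over time, Simchowitz, Singh and Hazan \cite{SSH} balance the two with an initial probing phase. They obtain $\tilde O(\sqrt T)$ regret against disturbance feedback control (DFC) policies, where $\tilde O$ hides logarithmic factors.

Lale, Azizzadenesheli, Hassibi and Anandkumar \cite[Theorem 2]{LAHA} reduce the regret to $\mathrm{polylog}(T)$ by continuing to identify the system in closed loop. They assume that \emph{every} policy in the class excites a window of $\Theta(\log T)$ consecutive inputs and outputs, with a known margin. One nonexciting member, such as the zero policy, voids the guarantee. Moreover, no fixed DFC policy meets the condition as $T$ grows (Proposition~\ref{prop:level}). Later work needs excitation only of the optimal policy, but it treats a fixed, known cost \cite{WLZM}. Tsiamis et al.\ \cite{TZMP} also leave open how regret against exciting policies relates to regret against the optimal policy. This leads to two questions.
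\begin{center}
\emph{Can one algorithm have logarithmic regret against each exciting policy,\\ with no assumption on the rest of the class?}

\smallskip
\emph{What is the best possible regret against a policy with a given amount of excitation?}
\end{center}
We answer both (Table~\ref{tab}).
\begin{itemize}
\item \textbf{A weaker notion of excitation:} We define a level $\lambda(M)\ge0$ for each policy $M$. The condition of \cite{LAHA} implies a lower bound on it. Unlike that condition, $\lambda(M)>0$ holds for almost every policy of a fixed, sufficient length.
\item \textbf{The optimal regret at every level:} Against all policies of a given length and of level at least $\lambda$, \alg\ has regret of order
\[
\Psi(\lambda,T)=\frac{\log(1+\lambda\sqrt T)}{\lambda},\qquad \Psi(0,T)=\sqrt T,
\]
with no further logarithms of $T$. No algorithm does better. The agent's own inputs need not be exciting. If they stay near those of an exciting comparator, they inherit its excitation. If they do not, strong convexity produces a negative regret term that pays for probing.
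\item \textbf{Negative regret for oblivious losses:} If the losses are smooth and fixed in advance, a policy of level $\lambda$ loses at least $c\lambda$ per step to the best linear policy. For such losses, the $\mathrm{polylog}(T)$ bound of \cite{LAHA} improves to $-\Omega(T)$.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Regret for unknown partially observable systems with changing strongly convex losses. Factors polynomial in the policy length are omitted, and $\lambda$ is the level of the comparator.}\label{tab}
\begin{tabular}{llll}
\toprule
\textbf{Work}&\textbf{Regret}&\textbf{Excitation assumed}&\textbf{Losses}\\
\midrule
Simchowitz et al.\ \cite{SSH}&$\tilde O(\sqrt T)$&none&smooth\\
Lale et al.\ \cite{LAHA}&$\mathrm{polylog}(T)$&all policies, known margin&smooth\\
\textbf{Theorems \ref{thm:main}, \ref{thm:lower}}&$\Theta(\Psi(\lambda,T))$&none, adapts to $\lambda$&nonsmooth, adaptive\\
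\textbf{Theorem \ref{thm:obl}}&$\tilde O(\sqrt T)-c\lambda T$&none, adapts to $\lambda$&smooth, oblivious\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\sigma_{\min}(S)=\min_{\|\vartheta\|=1}\|S\vartheta\|$ for a linear map $S$. Signals vanish at times $t\le0$, and $q$ is the delay operator. A filter $E=\sum_{j\ge0}E^{[j]}q^j$ acts by $(Ex)_t=\sum_jE^{[j]}x_{t-j}$. It has length $h$ if $E^{[j]}=0$ for $j\ge h$. We set $\|E\|_1=\sum_j\|E^{[j]}\|$ and $\|E\|_2^2=\sum_j\|E^{[j]}\|^2$.

\textbf{State space form:} The unknown system is
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t,\qquad t\ge1,
\]
with $x_t\in\R^n$, $u_t\in\R^p$ and $y_t\in\R^m$. We assume that $A$ has spectral radius $\rho(A)<1$, that $(A,B)$ is controllable and that $(A,C)$ is observable. The vectors $x_1\sim\mathcal N(0,\Sigma_1)$, $w_t\sim\mathcal N(0,\Sigma_w)$ and $z_t\sim\mathcal N(0,\Sigma_z)$ are independent. Their covariances are unknown, and $\Sigma_z\succeq\sigma^2I$ for a known $\sigma>0$.

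The agent sees $y_t$ and then chooses $u_t$. We write $\xi_t=(y_t,u_t)$. The $\sigma$-field $\F_t$ contains $x_1$, $w_{<t}$, $z_{\le t}$, and all random draws, losses and feedback up to time $t$. The noises $w_t,z_{t+1}$ and the agent's next draw are independent of $\F_t$.

\textbf{Nature's output:} Let $G=\sum_{j\ge1}CA^{j-1}Bq^j$. The signal $b=y-Gu$ does not depend on the inputs. Bars denote two-sided stationary versions of signals. The spectral density of $\bar b$ is bounded above and below, so for square-summable $E$,
\begin{equation}\label{eq:spec}
\sigma^2\|E\|_2^2\le\E\|(E\bar b)_t\|^2\le K\|E\|_2^2 .
\end{equation}

\textbf{Predictor form:} Let $F$ be the steady-state Kalman gain and $e$ the innovation process of $\bar b$. Then $\bar b=\Lambda e$ with $\Lambda=I+\sum_{j\ge1}CA^{j-1}Fq^j$. The matrix $A-FC$ is stable, say $\|(A-FC)^j\|\le K\upsilon^j$ with $\upsilon\in(0,1)$. For $j\ge1$, the $j$th coefficients of $\Lambda^{-1}$ and $\Lambda^{-1}G$ are $-C(A-FC)^{j-1}F$ and $C(A-FC)^{j-1}B$ \cite{KSH}.

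\textbf{Constants:} The letters $K,c$ denote positive constants that may change from line to line. They depend only on the system and on the parameters $\sigma,\kappa,\alpha,L$ (see Section~\ref{sec:ctrl}). They never depend on the horizon $T$, the policy length $h$ or the comparator. The letter $c_0$ denotes an absolute constant.

A random variable $Z\ge0$ is \emph{moderate} if $\|Z\|_{L^r}\le K(rh)^{c_0}$ for all $r\ge2$. By Markov's inequality, $Z\le K(h\log(e/\delta))^{c_0}$ with probability at least $1-\delta$. We write $X\lesssim Y$ if $X\le ZY$ pathwise for a moderate $Z$. \emph{The factor $Z$ may depend on time indices, with uniform moment bounds, but never on the comparator.}

\section{System Identification}\label{sec:id}

\textbf{Input-output form:} Let $x^\nu+a_1x^{\nu-1}+\dots+a_\nu$ be the minimal polynomial of $A$. We give the agent $\nu$, which equals $n$ for generic $A$. If only $n$ is known, as in \cite{LAHA}, a warm-up whose length does not depend on $T$ finds $\nu$ (Appendix~\ref{app:nu}).

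Put $a=1+\sum_{j=1}^\nu a_jq^j$. Since the minimal polynomial annihilates $A$, both $N=aG$ and $a\Lambda$ are polynomials of degree at most $\nu$, and $N^{[0]}=0$. For the same reason, if $v=ab$ and $t>\nu$, then $v_t$ is a linear function of $z_{t-\nu},\dots,z_t$ and $w_{t-\nu},\dots,w_{t-1}$.

A parameter $\vartheta=(a',N')\in\R^{\nu+\nu mp}$ consists of a scalar polynomial and an $m\times p$ polynomial, both of degree at most $\nu$ and without constant term. With the true parameter $\theta=(a-1,N)$,
\begin{equation}\label{eq:regr}
y_t=\Phi_t\theta+v_t,\qquad\text{where}\quad \Phi_t\vartheta=(N'u-a'y)_t .
\end{equation}

\textbf{Estimation in closed loop:} Least squares is biased in \eqref{eq:regr} because $v_t$ is correlated with $\Phi_t$. The remedy in \cite{LAHA} is a regression with $\Theta(\log T)$ lags, all of which must be excited. We keep the short model and use the classical method of delayed instruments \cite{SS}. Let $\zeta_t=(\xi_{t-\nu-1},\dots,\xi_{t-4\nu-h})$. For an interval $J$, define
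\begin{equation}\label{eq:iv}
S_J\vartheta=\frac1{|J|}\sum_{t\in J}(\Phi_t\vartheta)\zeta_t^\top,\qquad
\wh\theta_J=\arg\min_\vartheta\Big\|S_J\vartheta-\frac1{|J|}\sum_{t\in J}y_t\zeta_t^\top\Big\| .
\end{equation}
In every least squares problem we take the solution of least norm.

\begin{theorem}[System Identification]\label{thm:id}
Fix an interval $J$ and a number $U\ge1$. For any adapted inputs with $\|u_t\|\lesssim U$ for $t\le\max J$,
\[
\sigma_{\min}(S_J)\,\|\wh\theta_J-\theta\|\lesssim U/\sqrt{|J|}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:id}. The agent can compute $\sigma_{\min}(S_J)$, so it can test whether its data were informative.

\section{Controller and Regret}\label{sec:ctrl}

\textbf{Disturbance feedback control:} The comparator class is the whole ball
\[
\M=\{M:\ M\text{ is a }p\times m\text{ filter of length }h,\ \|M\|_1\le\kappa\}.
\]
A policy $M$ applies the input $Mb$ and generates $\xi^M=(b+GMb,\,Mb)$ \cite{SSH}. We write $\Phi^M,\zeta^M,S^M_J$ for the objects of Section~\ref{sec:id} built from $\xi^M$.

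\textbf{Loss function:} Each $\ell_t:\R^{m+p}\to\R$ is $\alpha$-strongly convex. Its subgradients at $\xi$ have norm at most $L_t(1+\|\xi\|)$, where $\|L_t\|_{L^r}\le L\sqrt r$ for $r\ge2$. The loss may depend on everything up to time $t$, including the hidden state. After acting, the agent receives one subgradient $g_t\in\partial\ell_t(\xi_t)$. The losses of \cite{LAHA} satisfy these conditions with constant $L_t$.

\textbf{Regret definition:} The regret against $M$ is
\[
\reg_T(M)=\sum\nolimits_{t=1}^T\big(\ell_t(\xi_t)-\ell_t(\xi_t^M)\big).
\]
Its supremum over a class is the regret against the best member of that class in hindsight.

\begin{definition}[Excitation level]\label{def:level}
For a square-summable filter $M$,
\[
\lambda(M)=\min_{\|\vartheta\|=1}\E\Big\|\E\big[\bar\Phi^M_t\vartheta\ \big|\ \bar b_\tau,\ \tau\le t-\nu-1\big]\Big\|^2 .
\]
\end{definition}

Thus $\lambda(M)$ is the smallest variance of the part of the regressor that is predictable from the distant past. The next result, proved in Appendix~\ref{app:pe}, compares it with excitation of a long window.

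\begin{proposition}\label{prop:level}
Let $M\in\M$, and let $V_H$ be the covariance of $(\bar\xi^M_{t-1},\dots,\bar\xi^M_{t-H})$.
\begin{enumerate}
\item[(a)] If $V_H\succeq\gamma^2I$, then $\sqrt{\lambda(M)}\ge c\gamma-K\upsilon^H$.
\item[(b)] If $H\ge h+\nu$, then $V_H$ is singular.
\item[(c)] If $h>(2p+1)\nu$, then $\lambda>0$ on $\M$ outside the zero set of a nonzero polynomial.
\end{enumerate}
\end{proposition}

The condition of \cite[Appendix E.2]{LAHA}, with margin $\sigma_c$, gives the hypothesis of (a) with $\upsilon^H=O(T^{-2})$ and $\gamma=c\sigma_c-\tilde O(1/T)$. The last term is their truncation remainder. So their condition implies $\lambda(M)\ge c\sigma_c^2$ for large $T$. By (b), it fails for every fixed policy and fixed margin as $T$ grows.

\section{\alg}\label{sec:alg}

\alg\ is named for its rule to \textbf{probe} \textbf{on} demand. Its inputs are $\nu,h,\kappa,\alpha,\sigma$. It sets $u_1=0$ and works in epochs $I_i=\{T_i,\dots,2T_i-1\}$, where $T_i=2^i$. At every step it draws an independent $u^o_t\sim\mathcal N(0,I_p)$, whether or not the draw is used. Epoch $i\ge1$ proceeds as follows.

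\textbf{Test and model estimation:} Compute $s_i=\sigma_{\min}(S_{I_{i-1}})$.
\begin{itemize}
\item If $s_i\ge T_i^{-1/4}$, set $\wh\theta_i=\wh\theta_{I_{i-1}}$ and $t_i=T_i$.
\item Otherwise, apply $u_t=u_t^o$ on the block $J_i$ of the first $\lceil\sqrt{T_i}\rceil$ steps. Obtain $\wh\theta_i$ from \eqref{eq:iv} on $J_i$, with $\zeta_t$ replaced by $\zeta^o_t=(u^o_{t-1},\dots,u^o_{t-2\nu})$. Set $t_i=T_i+|J_i|$.
\end{itemize}
Write $\wh\theta_i=(\wh a-1,\wh N)$ and $\wh G=\wh N/\wh a$. During the epoch, use the estimate $\wh b=y-\wh Gu$ for all times, past ones included. Let $\Gamma=\left[\begin{smallmatrix}G\\I\end{smallmatrix}\right]$ and $\wh\Gamma=\left[\begin{smallmatrix}\wh G\\I\end{smallmatrix}\right]$.

\textbf{Restart:} The agent's filters lie in
\[
\mathcal Q_i=\{Q\text{ of length }2h+i^2:\ \|Q\|_*\le2\kappa\},\qquad
\|Q\|_*^2=\sum\nolimits_j\omega_j^2\|Q^{[j]}\|^2,\quad\omega_j=1+(j-h)_+ .
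\]
Gradients and projections refer to the Hilbert norm $\|\cdot\|_*$. Let $\tilde M_i$ minimize $\sum_{t\in I_{i-1}}\|u_t-(E\wh b)_t\|^2$ over filters $E$ of length $h$. Set $Q_{t_i}=\mathrm{proj}_{\mathcal Q_i}\tilde M_i$.

\textbf{Control input and online convex optimization:} For $t=t_i,\dots,2T_i-1$, let $u_t$ be $(Q_t\wh b)_t$, clipped to the ball of radius $T_i^{1/8}$. Then form a linear counterfactual loss and update:
\[
f_t(Q)=\langle g_t,(\wh\Gamma Q\wh b)_t\rangle,\qquad
Q_{t+1}=\mathrm{proj}_{\mathcal Q_i}(Q_t-\eta_i\nabla f_t),\qquad\eta_i=\frac{64}{\alpha\sigma^2T_i}.
\]
Division by $\wh a$ is a recursion of order $\nu$. The amortized number of arithmetic operations per step is therefore polynomial in the dimensions, $h$ and $\log t$.

\section{Regret Analysis}

Fix $T\ge2$ and $M\in\M$, and consider the epochs with $T_i\le T$. Let $d=u-Mb$, so that $\xi-\xi^M=\Gamma d$. Let $R_i$ be the part of $\reg_T(M)$ incurred in epoch $i$, and define
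\[
D_i=\sum\nolimits_{t\in I_i,\,t\le T}\|d_t\|^2,\qquad
\eps_i=\min\{1,\|\wh\theta_i-\theta\|\},\qquad
\mu_i=\min\{s_i^{-2},\sqrt{T_i}\}.
\]

\textbf{Bounded signals and learning guarantee:} The quantity $\mu_i$ measures the cost of learning in epoch $i$. The following is proved in Appendix~\ref{app:bdd}.

\begin{lemma}\label{lem:bdd}
For all $t$, we have $\|\xi_t\|+\|\xi^M_t\|+\|g_t\|\lesssim1$. For all $i\ge1$, we have $T_i\eps_i^2\lesssim\mu_i$.
\end{lemma}

\textbf{Regret upper bound of \alg:} Distance from the comparator lowers the regret bound of an epoch. In turn, learning can be expensive only if that distance was large in the preceding epoch.

\begin{lemma}\label{lem:epoch}
For $i\ge1$, there is a moderate $Z$, the same for all $M$, such that
\[
R_i\le-\tfrac\alpha4D_i+\tfrac\alpha8D_{i-1}+Z(1+\mu_i).
\]
\end{lemma}

\begin{lemma}\label{lem:transfer}
If $i\ge1$ and $\lambda(M)>0$, then $\mu_i\lesssim1/\lambda(M)+\sqrt{D_{i-1}/\lambda(M)}$.
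\end{lemma}

Appendix~\ref{app:regret} proves both lemmas and combines them into the main result.

\begin{theorem}\label{thm:main}
For every $T\ge2$, $\lambda\in[0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, \alg\ satisfies
\[
\sup_{M\in\M:\ \lambda(M)\ge\lambda}\reg_T(M)\ \le\ K\Big(h\log\frac e\delta\Big)^{c_0}\,\Psi(\lambda,T).
\]
The positive part of the left side has expectation at most $Kh^{c_0}\Psi(\lambda,T)$. Also, with probability at least $1-\delta$, simultaneously for all $M\in\M$,
\[
\reg_T(M)\le K\Big(h\log\frac e\delta\Big)^{c_0}\min\Big\{\sqrt T,\ \frac{\log T}{\lambda(M)}\Big\}.
\]
\end{theorem}

Proposition~\ref{prop:level} gives two consequences.

\begin{corollary}
If $h>(2p+1)\nu$ is fixed, then $\E\,\reg_T(M)=O(\log T)$ for almost every $M\in\M$.
\end{corollary}

\begin{corollary}\label{cor:source}
In the setting of \cite[Theorem 2]{LAHA}, where $h=O(\log T)$, \alg\ has $\mathrm{polylog}(T)$ regret with high probability against every policy that satisfies their excitation condition. No condition on the other policies and no knowledge of the margin is needed.
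\end{corollary}

\textbf{Regret lower bound:} The dependence on $\lambda$ and $T$ in Theorem~\ref{thm:main} is optimal (Appendix~\ref{app:lower}).

\begin{theorem}\label{thm:lower}
Let $n=1$, $m=p=2$, $h=4$ and $\kappa=2$. There are a fixed compact family of systems and an absolute constant $c>0$ with the following property. For every $T\ge3$ and $\lambda\in[0,1/9]$, there are admissible losses, with $\alpha=2$ and absolute $L$, for which every algorithm has
\[
\E\,\reg_T(M)\ge c\,\Psi(\lambda,T)-2
\]
for some system in the family and some $M\in\M$ with $\lambda(M)\ge\lambda$. This holds even if the algorithm knows $\lambda$ and $T$ and sees each loss before acting.
\end{theorem}

\textbf{Oblivious losses:} The losses in Theorem~\ref{thm:lower} depend on past outputs. When smooth losses are fixed in advance, an exciting policy cannot be optimal, and the agent can outperform it (Appendix~\ref{app:obl}).

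\begin{theorem}\label{thm:obl}
Suppose that the losses are deterministic and twice differentiable, with $\alpha I\preceq\nabla^2\ell_t\preceq\bar\alpha I$. Allow the constants to depend on $\bar\alpha$. If $h\ge K\log T$, then with probability at least $1-\delta$, for all $M\in\M$ with $\|M\|_1\le\kappa/2$,
\[
\reg_T(M)\le K\Big(h\log\frac e\delta\Big)^{c_0}\sqrt T-c\,\lambda(M)\,T .
\]
\end{theorem}

Choose $\kappa$ to be twice the radius of the class in \cite{LAHA}. For oblivious losses, the bound in Corollary~\ref{cor:source} then becomes $\tilde O(\sqrt T)-c\sigma_c^2T$.

The proof shows that the optimal stationary linear policy has level zero, and that the total loss of $M$ exceeds that of its truncation by at least $c\lambda(M)T-\tilde O(\sqrt T)$. This answers the question of \cite{TZMP} for stable systems with unstructured parameters: the two benchmarks differ by a term linear in $T$. In particular, the premise of \cite[Corollary 6.1]{LAHA}, that the DFC approximation of the LQG controller is persistently exciting, cannot hold with a fixed margin. Against that controller, our guarantee is $\tilde O(\sqrt T)$.

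\section{Related Works}

\textbf{Classical results in system identification:} Instrumental variable estimation with delayed data is standard \cite{SS}. Polderman \cite{Pol} showed that optimal linear quadratic feedback does not identify the system. The dimension count in Appendix~\ref{app:obl} is a version of his observation.

\textbf{Regret with changing losses:} We take three ideas from \cite{SSH}. They are the DFC parametrization, the use of a negative regret term to make model error enter quadratically, and the correction of the comparator by $M(G-\wh G)M$. Simchowitz \cite{Sim} extends the $\tilde O(\sqrt T)$ rate to adversarial noise. Closed-loop re-estimation in doubling epochs follows \cite{LAHA}. Restarted gradient descent with constant steps follows Hazan and Kale \cite{HK}. The new step is to use the same negative term to transfer excitation from an unknown comparator and to pay for probing. It resembles the self-bounding arguments used for bandits \cite{ZS}.

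\textbf{Logarithmic regret with a fixed cost:} In fully observable systems, logarithmic or polylogarithmic regret is possible when part of the model is known or the problem has special structure \cite{CCK,JP,Liu1,VZL}. Wang et al.\ \cite{WLZM} need excitation only of the optimal policy. Their setting is episodic and nonlinear, the cost is fixed, and the excitation level is an input. Liu \cite{Liu2} classifies the minimax rates of LQG control on known parameter families with a known quadratic cost. These results do not cover changing losses or bounds that adapt to each comparator.

\textbf{Lower bounds:} Lower bounds of order $\sqrt T$ appear in \cite{SF,CCK,ZSa}. Our construction uses a weakly actuated input, as in \cite{CCK}. It combines the van Trees inequality \cite{GL} with a bound on information in terms of regret, as in \cite{ZSa,Liu1}.

\section{Conclusion}

Logarithmic regret in partially observable linear systems does not require a persistently exciting class. The optimal regret against policies of level $\lambda$ is of order $\lambda^{-1}\log(1+\lambda\sqrt T)$, and one algorithm attains it for all $\lambda$. We have not optimized the polynomial dependence on $h$, so the bound is only polylogarithmic when $h$ grows like $\log T$. The algorithm also uses probing inputs and filters outside $\M$. The sharp dependence on $h$ and the extension to unstable systems are left open.

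\appendix
\begin{center}{\huge Appendix}\end{center}

Appendix~\ref{app:id} treats estimation, and Appendix~\ref{app:pe} treats the excitation level. Appendices~\ref{app:bdd} and~\ref{app:regret} prove the upper bound. Appendix~\ref{app:add} contains the remaining proofs. Appendix~\ref{app:tech} states the standard results (T1)--(T4) that we use.

\textbf{Rules for moderate variables:} By the inequalities of H\"older and Minkowski, products and fixed powers of moderate variables are moderate, and so are sums of $\mathrm{poly}(h)$ of them. For uniformly moderate $Z_t$ and deterministic weights $p_t\ge0$,
\[
\sum\nolimits_tp_tZ_t\lesssim\sum\nolimits_tp_t,\qquad\max\nolimits_{t\le k}Z_t\lesssim k^{1/16}.
\]
The second rule follows from $\|\max_{t\le k}Z_t\|_{L^r}\le k^{1/(16r)}\max_t\|Z_t\|_{L^{16r}}$. When a bound is proved separately on finitely many events, we add the moderate factors.

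\textbf{A decay norm:} Fix $\rho\in(\rho(A),1)$ and let $\|E\|_\rho=\sum_j\rho^{-j}\|E^{[j]}\|$. This norm is submultiplicative, and it is finite for $G$ and $1/a$. A Neumann series for $1/\wh a$ gives a constant $\eps_\star\in(0,1)$ such that
\begin{equation}\label{eq:pert}
\eps_i\le\eps_\star\quad\Longrightarrow\quad\|\Delta\|_\rho\le K\eps_i\ \text{ and }\ \|\wh\Gamma\|_\rho\le K,\qquad\text{where }\Delta=G-\wh G .
\end{equation}
Note that $\wh b=b+\Delta u$.

\section{Proof of Theorem \ref{thm:id}}\label{app:id}

\subsection{Closed-Loop Estimation}

By \eqref{eq:regr} and \eqref{eq:iv}, $S_J(\wh\theta_J-\theta)$ is the orthogonal projection of $|J|^{-1}\sum_{t\in J}v_t\zeta_t^\top$ onto the range of $S_J$. For $t\le\nu+1$ we have $\zeta_t=0$. For larger $t$, the vector $\zeta_t$ is $\F_{t-\nu-1}$-measurable, and $v_t$ is centered, $\F_t$-measurable and independent of $\F_{t-\nu-1}$. The terms in each residue class modulo $\nu+1$ are therefore martingale differences.

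Since $y=b+Gu$, we have $\|v_t\zeta_t^\top\|\lesssim U$. Applying (T1) to each entry and each class gives $\|\sum_{t\in J}v_t\zeta_t^\top\|\lesssim U\sqrt{|J|}$. This proves the theorem.\qed

\subsection{Averages of Gaussian Signals}

Call a signal \emph{regular} if it is obtained from $(b,u^o)$ by a deterministic filter whose $j$th coefficient has norm at most $Ke^{-cj}$, followed by a delay of at most $Kh$ steps. Couple it with its stationary version by using the same noises at positive times. Then
\begin{equation}\label{eq:couple}
\|X_t-\bar X_t\|_{L^2}\le Ke^{-c(t-Kh)_+}.
\end{equation}

\begin{lemma}\label{lem:conc}
Let $X,Y$ be regular and let $J$ be an interval. Let $\psi_t$ be deterministic $K$-Lipschitz maps with $\|\psi_t(0)\|\le K$. Then $f=\sum_{t\in J}\langle\psi_t(X_t),Y_t\rangle$ satisfies $|f-\E f|\lesssim\sqrt{|J|}$. Moreover,
\[
\Big\||J|^{-1}\sum\nolimits_{t\in J}X_tY_t^\top-\E\bar X_0\bar Y_0^\top\Big\|\lesssim|J|^{-1/2}.
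\]
\end{lemma}

\begin{proof}
The vector $(X_t,Y_t)_{t\in J}$ is the image of a standard Gaussian vector under a linear map of operator norm at most $K$. In the standard Gaussian coordinates,
\[
\|\nabla f\|^2\le K\sum\nolimits_{t\in J}(1+\|X_t\|^2+\|Y_t\|^2)\lesssim|J|.
\]
The first claim follows from (T2). For the second, apply the first to each entry. By \eqref{eq:couple}, the sum of the means differs from its stationary value by at most $Kh$.
\end{proof}

\section{Persistence of Excitation}\label{app:pe}

Throughout, $\vartheta=(a',N')$ is a unit vector and
\begin{equation}\label{eq:X}
X=\bar\Phi^M\vartheta=\big[(N'-a'G)M-a'I\big]\bar b,\qquad
X^-_t=\E[X_t\mid\bar b_\tau,\ \tau\le t-\nu-1].
\end{equation}
Conditional expectation is a contraction in $L^2$, and $\lambda(0)=0$. So \eqref{eq:spec} gives
\begin{equation}\label{eq:lip}
\big|\sqrt{\lambda(M)}-\sqrt{\lambda(M')}\big|\le K\|M-M'\|_2,\qquad\text{and}\qquad\lambda\le K\text{ on }\M .
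\end{equation}

\subsection{Strength of the Instruments}

\begin{lemma}\label{lem:inj}
$\sum_{j=1}^{2\nu}\|(N'-a'G)^{[j]}\|^2\ge c$.
\end{lemma}

\begin{proof}
These coefficients are linear in $\vartheta$, so it suffices to show that they vanish only at $\vartheta=0$. Let $\pi(x)=\sum_{l=1}^\nu a'_lx^{\nu-l}$. For $j>\nu$, the $j$th coefficient is $-CA^{j-\nu-1}\pi(A)B$. If it vanishes for $\nu<j\le2\nu$, it vanishes for all $j>\nu$, because $I,\dots,A^{\nu-1}$ span all powers of $A$. Observability gives $\pi(A)B=0$, and controllability then gives $\pi(A)=0$. Since $\deg\pi<\nu$, we get $a'=0$. The coefficients with $j\le\nu$ now give $N'=0$.
\end{proof}

\begin{lemma}\label{lem:strength}
For $M\in\M$, the map $\bar S^M\vartheta=\E[X_t(\bar\zeta^M_t)^\top]$ satisfies $\sigma_{\min}(\bar S^M)^2\ge c\lambda(M)$.
\end{lemma}

\begin{proof}
Let $\Omega_j=\E[X_t\bar v_{t-j}^\top]$. The polynomial $a$ has a stable inverse. Hence $\bar v=a\bar b$ has the same past as $\bar b$, and its spectral density is bounded below. We can thus write $X_t^-=\sum_{j>\nu}E^{[j]}\bar v_{t-j}$ with
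\[
c\|E\|_2^2\le\E\|X_t^-\|^2=\sum\nolimits_{j>\nu}\langle E^{[j]},\Omega_j\rangle .
\]
By Cauchy--Schwarz, $\lambda(M)\le\E\|X_t^-\|^2\le K\sum_{j>\nu}\|\Omega_j\|^2$.

By \eqref{eq:X}, $a^2X=[(aN'-a'N)M-aa'I]\bar v$, and the bracket has degree at most $2\nu+h-1$. Values of $\bar v$ more than $\nu$ steps apart are independent. Therefore $\sum_{l=0}^{2\nu}(a^2)^{[l]}\Omega_{j-l}=0$ for $j\ge3\nu+h$. This recursion is stable and does not depend on $M$. Its initial values have indices $\nu+h,\dots,3\nu+h-1$, so
\[
\sum\nolimits_{j>\nu}\|\Omega_j\|^2\le K\sum\nolimits_{j=\nu+1}^{3\nu+h-1}\|\Omega_j\|^2 .
\]
Finally, $\bar v=a\bar y-N\bar u$, where $(\bar y,\bar u)=\bar\xi^M$. For $j$ in the last sum, $\bar v_{t-j}$ is thus a fixed combination of $\nu+1$ consecutive blocks of $\bar\zeta^M_t$. The last sum is therefore at most $K\|\bar S^M\vartheta\|^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:level}}

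The variable $X_t$ depends on $\bar b$ only up to time $t-1$. Hence $X-X^-=We$ for a polynomial $W$ of degree at most $\nu$ with $W^{[0]}=0$. For $M\in\M$ we have $\|W\|_2\le K$, because $\mathrm{Cov}(e_t)\succeq\sigma^2I$.

(a) Since $e=\Lambda^{-1}(\bar y-G\bar u)$,
\[
X^-=E_y\bar y+E_u\bar u,\qquad E_y=-a'I-W\Lambda^{-1},\qquad E_u=N'+W\Lambda^{-1}G .
\]
The filter $E=[E_y\ E_u]$ has $E^{[0]}=0$ and $\|E^{[j]}\|\le K\upsilon^j$. Also $E_yG+E_u=N'-a'G$, so $\|E\|_2\ge c$ by Lemma~\ref{lem:inj}. Splitting $E$ at lag $H$ gives
\[
\|X_t^-\|_{L^2}\ge\gamma(c-K\upsilon^H)-K\upsilon^H .
\]
This proves (a), since $\gamma\le K$.

(b) We have $(aI+MN)\bar u-aM\bar y=0$. This relation involves $h+\nu$ consecutive times, and its coefficient on the latest input is $I$.

(c) The quadratic form $\vartheta\mapsto\E\|X_t^-\|^2$ has a determinant that is polynomial in the entries of $M$. It suffices to find one filter of length $h$ for which the form is definite. Take
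\[
M=q^{3\nu}\,(1,q^{2\nu},\dots,q^{2\nu(p-1)})^\top(1,0,\dots,0).
\]
If $X^-=0$, then $[(N'-a'G)M-a'I]\Lambda=W$. Multiplying by $a^2$ gives
\[
(aN'-a'N)\,M\,(a\Lambda)=a^2W+aa'(a\Lambda).
\]
The left side is divisible by $q^{3\nu+1}$, and the right side has degree at most $3\nu$. So both vanish. Since $a\Lambda$ is invertible as a power series, $(aN'-a'N)M=0$. The columns of $aN'-a'N$ occupy lags $1,\dots,2\nu$, and $M$ shifts them to disjoint ranges of lags. Hence $aN'=a'N$, which contradicts Lemma~\ref{lem:inj}.\qed

\section{Boundedness Lemmas}\label{app:bdd}

\begin{proof}[Proof of Lemma \ref{lem:bdd}]
Fix $i\ge1$. Clipping gives the crude bound $\|u_t\|\le T_i^{1/8}+\|u_t^o\|\lesssim T_i^{1/8}$ for $t<2T_i$.

\emph{Epochs with probing.} Let $\Phi^o$ be the regressor built from $(b+Gu^o,u^o)$. If epoch $i$ probes, then $\|\Phi_t-\Phi_t^o\|\lesssim T_i^{1/8}\rho^{t-T_i}$ on $J_i$. The stationary mean of $(\Phi_t^o\vartheta)(\zeta_t^o)^\top$ is the row of coefficients in Lemma~\ref{lem:inj}. The stationary mean of $v_t(\zeta_t^o)^\top$ is zero. By Lemma~\ref{lem:conc}, the map used for estimation has smallest singular value at least $c-ZT_i^{-1/4}$, and
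\[
(c-ZT_i^{-1/4})\,\|\wh\theta_i-\theta\|\le ZT_i^{-1/4}
\]
for a moderate $Z$. Whether or not $ZT_i^{-1/4}\le c/2$, it follows that
\begin{equation}\label{eq:probe}
\eps_i\le2ZT_i^{-1/4}/c\qquad\text{when epoch $i$ probes.}
\end{equation}

\emph{Bounded inputs.} If the test is passed, Theorem~\ref{thm:id} with $U=T_i^{1/8}$ gives $\eps_i\lesssim T_i^{1/4+1/8-1/2}$. So $\eps_i\lesssim T_i^{-1/8}$ in both cases.

On the event $\eps_i>\eps_\star$, this implies $T_i^{1/8}\lesssim1$, and the crude bound gives $\|u_t\|\lesssim1$. On the event $\eps_i\le\eps_\star$, \eqref{eq:pert} gives $\|(\Delta u)_t\|\lesssim\eps_iT_i^{1/8}\lesssim1$. Hence $\|\wh b_t\|\lesssim1$ for all $t<2T_i$. Since $\sum_j\omega_j^{-2}\le h+2$, we obtain, uniformly in $Q$,
\begin{equation}\label{eq:Qb}
\|(Q\wh b)_t\|\le\|Q\|_*\Big(\sum\nolimits_j\omega_j^{-2}\|\wh b_{t-j}\|^2\Big)^{1/2}\lesssim\|Q\|_*\qquad(t<2T_i).
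\end{equation}
Thus $\|u_t\|\lesssim1$ for $t\in I_i$ on both events. The bounds on $y_t$ and $g_t$ follow. For the comparator, $\|\xi_t^M\|\le K\sum_j\rho^{(j-h)_+}\|b_{t-j}\|\lesssim1$.

\emph{Sharp error bound.} We may now apply Theorem~\ref{thm:id} with $U=1$. If the test is passed, it gives $T_i\eps_i^2\lesssim s_i^{-2}=\mu_i$. Otherwise $\mu_i=\sqrt{T_i}$, and \eqref{eq:probe} applies.
\end{proof}

Fix a small constant $\eps_\circ\le\eps_\star$, to be chosen in Appendix~\ref{app:regret}. Call epoch $i$ \emph{good} if the following hold:
\begin{enumerate}
\item[(G1)] $\eps_i\le\eps_\circ/h$;
\item[(G2)] $\sum_{t\in I_{i-1}}\|(E\wh b)_t\|^2\ge\frac14\sigma^2T_i\|E\|_2^2$ for all $E$ of length $h$;
\item[(G3)] no input in epoch $i$ is changed by clipping.
\end{enumerate}
These conditions do not involve $M$.

\begin{lemma}\label{lem:good}
On the event that epoch $i$ is not good, $T_i\lesssim1$.
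\end{lemma}

\begin{proof}
Lemma~\ref{lem:bdd} gives $\eps_i\lesssim T_i^{-1/4}$. So failure of (G1) implies $T_i^{1/4}\lesssim1$.

Now assume (G1). Then $\|\wh b_t-b_t\|\lesssim T_i^{-1/4}$. By Lemma~\ref{lem:conc}, the empirical second moment of $(\wh b_t,\dots,\wh b_{t-h+1})$ over $I_{i-1}$ is within $ZT_i^{-1/4}$ of the stationary covariance for $b$. That covariance is at least $\sigma^2I$, and $|I_{i-1}|=T_i/2$. So failure of (G2) implies $ZT_i^{-1/4}\ge\sigma^2/2$.

Finally, \eqref{eq:Qb} gives $\max_t\|(Q_t\wh b)_t\|\lesssim T_i^{1/16}$. So failure of (G3) implies $T_i^{1/16}\lesssim1$.
\end{proof}

\section{Proofs for Regret Bound}\label{app:regret}

\begin{proof}[Proof of Lemma \ref{lem:epoch}]
Strong convexity and $\|\xi_t-\xi_t^M\|\ge\|d_t\|$ give
\begin{equation}\label{eq:sc}
\ell_t(\xi_t)-\ell_t(\xi_t^M)+\tfrac\alpha2\|d_t\|^2\le\langle g_t,(\Gamma d)_t\rangle .
\end{equation}
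The right side is $\lesssim1$ by Lemma~\ref{lem:bdd}. If the epoch is not good, Lemma~\ref{lem:good} finishes the proof. If the epoch probes, the probing block contributes $\lesssim\sqrt{T_i}=\mu_i$.

It remains to sum the right side of \eqref{eq:sc} over $t_i\le t\le\min\{2T_i-1,T\}$ in a good epoch. All unlabeled sums below have this range. The time $t_i$ has only two possible values, so the rules for moderate variables apply. Write $\eps=\eps_i$.

\textbf{Corrected comparator:} Let $P=M\Delta M$. By \eqref{eq:pert} and $\|M\|_1\le\kappa$,
\[
\|P^{[j]}\|\le K\eps\rho^{(j-2h)_+},\qquad\|P\|_*\le\sum\nolimits_j(1+j)\|P^{[j]}\|\le Kh\eps .
\]
Let $P_{\rm tail}$ be the part of $P$ at lags $j\ge2h+i^2$, and set $Q^\star=M-P+P_{\rm tail}$. We have $\|M\|_*=\|M\|_2\le\kappa$. So (G1) ensures $Q^\star\in\mathcal Q_i$ if $\eps_\circ$ is small enough. From $\wh b=b+\Delta u$,
\[
Q^\star\wh b-Mb=M\Delta d-P\Delta u+P_{\rm tail}\wh b .
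\]
Substitute this in $d=(u-Q^\star\wh b)+(Q^\star\wh b-Mb)$, and put $\Xi=\Gamma-\wh\Gamma+\wh\Gamma M\Delta$. Treating $Q_t$ as a fixed filter in each convolution, we get
\begin{align}
\langle g_t,(\Gamma d)_t\rangle={}&\big[f_t(Q_t)-f_t(Q^\star)\big]+\big\langle g_t,(\wh\Gamma(u-Q_t\wh b))_t\big\rangle\notag\\
&+\big\langle g_t,(\Xi d)_t\big\rangle+\big\langle g_t,(\wh\Gamma(P_{\rm tail}\wh b-P\Delta u))_t\big\rangle.\label{eq:dec}
\end{align}
We bound the four terms in order.

\textbf{Online learning error:} The filter $\tilde M_i-M$ is the least squares fit to $u-M\wh b=d-M\Delta u$ on $I_{i-1}$. Fitted values have no more energy than the data, and $\|(M\Delta u)_t\|\lesssim\eps$. So (G2) gives
\[
\tfrac14\sigma^2T_i\|\tilde M_i-M\|_2^2\le2D_{i-1}+ZT_i\eps^2 .
\]
Projection onto $\mathcal Q_i$ does not increase the distance to $M$, and $\|Q^\star-M\|_*\le Kh\eps$. Hence
\[
\|Q_{t_i}-Q^\star\|_*^2\le\frac{16D_{i-1}}{\sigma^2T_i}+Z\eps^2 .
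\]
By \eqref{eq:pert} and \eqref{eq:Qb}, $\|\nabla f_t\|_*\lesssim1$. Now (T3) and the choice of $\eta_i$ give
\[
\sum\big[f_t(Q_t)-f_t(Q^\star)\big]\le\tfrac\alpha8D_{i-1}+Z(1+T_i\eps^2).
\]

\textbf{Movement error:} For $t_i\le\tau\le t$, (G3) gives $u_\tau-(Q_t\wh b)_\tau=((Q_\tau-Q_t)\wh b)_\tau$. By \eqref{eq:Qb} and the gradient bound, its norm is $\lesssim\eta_i(t-\tau)$. For $\tau<t_i$, we have $\|u_\tau-(Q_t\wh b)_\tau\|\lesssim1$. The second term of \eqref{eq:dec} is therefore $\lesssim\eta_i+\rho^{t-t_i}$, and its sum is $\lesssim1$.

\textbf{First-order model error:} We have $\|\Xi\|_1\le K\eps$ and $\|\Xi^{[j]}\|\le K\rho^{(j-h)_+}$. The values of $d$ before time $T_i$ contribute $\lesssim\sum_jj\rho^{(j-h)_+}\lesssim1$ to the sum. By the inequalities of Cauchy--Schwarz and Young, the other values contribute at most
\[
\Big(\sum\|g_t\|^2\Big)^{1/2}K\eps\sqrt{D_i}\le\tfrac\alpha4D_i+ZT_i\eps^2 .
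\]

\textbf{Second-order and truncation error:} The last term of \eqref{eq:dec} is $\lesssim\rho^{i^2}+\eps^2$. Since $2^i\rho^{i^2}\le K$, its sum is $\lesssim1+T_i\eps^2$.

Adding these bounds in \eqref{eq:sc} and using $T_i\eps^2\lesssim\mu_i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Let $J=I_{i-1}$. Split $d$ into its parts before and within $J$. The first part contributes $\lesssim\rho^{(\tau-T_{i-1})_+}$ to $\|\xi_\tau-\xi^M_\tau\|$. The second contributes a signal of total energy at most $KD_{i-1}$. Hence
\[
\sum\nolimits_{t\in J}\big(\|\Phi_t-\Phi_t^M\|^2+\|\zeta_t-\zeta_t^M\|^2\big)\lesssim1+D_{i-1}.
\]
Since $\|\zeta_t\|+\|\Phi_t^M\|\lesssim1$, Cauchy--Schwarz gives $\|S_J-S_J^M\|\lesssim\sqrt{(1+D_{i-1})/T_i}$.

Each entry of $S_J^M$ is a polynomial of degree at most two in the $hmp$ entries of $M$. Its coefficients are averages of products of regular signals. Applying Lemma~\ref{lem:conc} to each coefficient gives $\|S_J^M-\bar S^M\|\lesssim T_i^{-1/2}$, uniformly on $\M$. With Lemma~\ref{lem:strength}, this yields
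\[
\sqrt{\lambda(M)}\lesssim s_i+\sqrt{(1+D_{i-1})/T_i}.
\]
Multiply by $\mu_i/\sqrt{\lambda(M)}$, and use $\mu_is_i\le\sqrt{\mu_i}$ and $\mu_i\le\sqrt{T_i}$. We obtain
\[
\mu_i\le Z\sqrt{\mu_i/\lambda(M)}+Z\sqrt{(1+D_{i-1})/\lambda(M)} .
\]
The first term on the right is at most $\mu_i/2+Z^2/(2\lambda(M))$. The claim follows, since $\lambda(M)\le K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $Z$ be the factor in Lemma~\ref{lem:epoch}. If $\lambda(M)>0$, Lemma~\ref{lem:transfer} and the AM--GM inequality give
\[
Z(1+\mu_i)\le\tfrac\alpha8D_{i-1}+Z'/\lambda(M)
\]
for a moderate $Z'$. In all cases, $Z(1+\mu_i)\le2Z\sqrt{T_i}$. So there are moderate $Z_i$, the same for all $M$, with
\[
R_i\le\tfrac\alpha4(D_{i-1}-D_i)+Z_i\min\{2^{i/2},1/\lambda(M)\}.
\]
By \eqref{eq:sc}, this also holds for $i=0$ with $D_{-1}=0$. The sum telescopes, and for every $M\in\M$,
\begin{equation}\label{eq:path}
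\reg_T(M)\le\sum\nolimits_{0\le i\le\log_2T}Z_i\min\{2^{i/2},1/\lambda(M)\}.
\end{equation}
Using the first entry of the minimum throughout, or the second throughout, gives the simultaneous bound.

If $\lambda(M)\ge\lambda$, the right side of \eqref{eq:path} is $\lesssim\sum_i\min\{2^{i/2},1/\lambda\}$. This sum is $O(\sqrt T)$ when $\lambda\sqrt T\le1$, and $O(\lambda^{-1}(1+\log(\lambda\sqrt T)))$ otherwise. In both cases it is $O(\Psi(\lambda,T))$. The tail and expectation bounds now follow from the definition of a moderate variable.
\end{proof}

\section{Additional Results}\label{app:add}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\textbf{Instances:} For $|\beta|\le1$, take $A=0$, $B=(1,\beta)$, $C=(0,1)^\top$, $\Sigma_1=\Sigma_w=1$ and $\Sigma_z=I$. Then $\nu=1$ and
\[
y_{t,1}=b_{t,1}=z_{t,1},\qquad y_{t,2}=Bu_{t-1}+b_{t,2},
\]
where the $b_{t,2}$ are independent $\mathcal N(0,2)$ variables. The norms, the decay rates and the constant of Lemma~\ref{lem:inj} are uniform in $\beta$. Hence so is the constant in Theorem~\ref{thm:main}.

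Let $\varrho=\max\{3\sqrt\lambda,T^{-1/4}\}\le1$, and define
\[
\chi_t=(y_{t-1,1},\ \varrho\,y_{t-3,1}),\qquad\ell_t(y,u)=\|y\|^2+\|u-\chi_t\|^2 .
\]
These losses are admissible with $L_t=2+2\|\chi_t\|$. They are functions of past outputs, so they give the agent no further information. The comparator $M_\beta$ plays $u_t^\beta=(I+B^\top B)^{-1}\chi_t$. It has length $4$, and $\|M_\beta\|_1\le2$.

\textbf{Excitation:} Work in the stationary regime and condition on $\bar b_\tau$ for $\tau\le t-2$. The input $u_{t-1}^\beta$ is known, and it is a function of $z_{t-2,1}$ and $z_{t-4,1}$. Its covariance is at least $\varrho^2I/9$. The conditional mean of $y_{t-1}$ is
\[
\Big(0,\ \frac{z_{t-3,1}+\beta\varrho z_{t-5,1}}{2+\beta^2}\Big).
\]
This vector is independent of $u_{t-1}^\beta$, and its second moment is at least $1/9$. Hence $\lambda(M_\beta)\ge\varrho^2/9\ge\lambda$.

\textbf{Reduction to estimation:} Draw $\beta$ from the density $\varphi(\beta)=\varrho^{-1}\cos^2(\pi\beta/(2\varrho))$ on $[-\varrho,\varrho]$. Expectations now include $\beta$. We have $\E y_{t+1,2}^2=\E(Bu_t)^2+2$, and $u_t^\beta$ minimizes $(Bu)^2+\|u-\chi_t\|^2$. At the last step, $\E\|u^\beta_T-\chi_T\|^2\le2$. Therefore
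\[
\E\,\reg_T(M_\beta)\ge D-2,\qquad D=\sum\nolimits_{t<T}\E\|u_t-u_t^\beta\|^2 .
\]
We may assume $D<\infty$. The second coordinate of $u_t^\beta$ is $\psi_t(\beta)=(2\chi_{t,2}-\beta\chi_{t,1})/(2+\beta^2)$, and $\E\psi_t^2\le2\varrho^2$.

The joint density of $(\beta,y_1,\dots,y_t)$, given the agent's random seed, has score
\[
U_t=\frac{\varphi'(\beta)}{\varphi(\beta)}+\frac12\sum_{\tau<t}u_{\tau,2}b_{\tau+1,2}.
\]
Its terms are orthogonal, so
\[
\E U_t^2=\frac{\pi^2}{\varrho^2}+\frac12\sum_{\tau<t}\E u_{\tau,2}^2\le\frac{\pi^2}{\varrho^2}+2\varrho^2t+D .
\]
As in the proof of the van Trees inequality, integrate by parts in $\beta$ with the observations and the seed fixed. For $2\le t<T$,
\[
\E\big[\mathrm{sign}(\chi_{t,1})(u_{t,2}-\psi_t)U_t\big]=\E\big[\mathrm{sign}(\chi_{t,1})\psi_t'\big]
=-\sqrt{\tfrac2\pi}\ \E\frac{2-\beta^2}{(2+\beta^2)^2}.
\]
The last expectation is at least $1/9$. By Cauchy--Schwarz, $\E(u_{t,2}-\psi_t)^2\ge c/\E U_t^2$.

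Put $X=\varrho^2D$ and $Y=\varrho^4T\ge1$. Summing over $t$ and using $\varrho\le1$ gives
\[
X\ge c\sum_{t=2}^{T-1}\frac{\varrho^4}{1+X+\varrho^4t}\ge\frac c7\int_0^T\frac{\varrho^4\,dt}{1+X+\varrho^4t}=\frac c7\log\Big(1+\frac Y{1+X}\Big).
\]
Hence $\log(1+Y)\le\log(1+X)+7X/c\le KX$. It follows that
\[
D\ge c\varrho^{-2}\log(1+\varrho^4T)\ge c\,\Psi(\varrho^2,T)\ge c'\,\Psi(\lambda,T),
\]
where the last step uses $\varrho^2=\max\{9\lambda,T^{-1/2}\}$. Some value of $\beta$ has at least the average regret.\qed

\subsection{Proof of Theorem \ref{thm:obl}}\label{app:obl}

\textbf{The best linear policy is an LQG controller:} Let $\ell=T^{-1}\sum_{t\le T}\ell_t$. By \eqref{eq:spec}, the function $Q\mapsto\E\,\ell(\bar\xi_0^Q)$ is continuous and strongly convex on the Hilbert space of square-summable filters. Let $Q^\circ$ be its minimizer, and write $\bar\xi^\circ=\bar\xi^{Q^\circ}$. For every square-summable $E$,
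\begin{equation}\label{eq:foc}
0=\E\big\langle\nabla\ell(\bar\xi_0^\circ),(\Gamma E\bar b)_0\big\rangle=\E\big\langle W\bar\xi_0^\circ,(\Gamma E\bar b)_0\big\rangle,\qquad W=\E\nabla^2\ell(\bar\xi_0^\circ).
\end{equation}
The second equality is Gaussian integration by parts. So $Q^\circ$ is also the unique minimizer for the quadratic cost $\xi^\top W\xi$, where $\alpha I\preceq W\preceq\bar\alpha I$.

In innovation form, $\wh x_{t+1}=A\wh x_t+Bu_t+Fe_t$ and $y_t=C\wh x_t+e_t$. This is a fully observed problem with state $(\wh x_t,e_t)$. By (T4), the optimal input is $u_t=\mathsf K_1\wh x_t+\mathsf K_2e_t$, where $A+B\mathsf K_1$ is stable and the gains are continuous in $W$. The matrix $W$ ranges over a compact set, and $e=\Lambda^{-1}\bar b$. Hence $\|(Q^\circ)^{[j]}\|\le Ke^{-cj}$, uniformly over the losses.

\textbf{Its level is zero:} For $1\le j\le\nu$, the conditional mean of $\bar\xi^\circ_{t-j}$ in Definition~\ref{def:level} is a linear function of $\wh x_{t-\nu}$. The conditional mean of $\bar\Phi_t^{Q^\circ}\vartheta$ is therefore an $m\times n$ matrix, linear in $\vartheta$, applied to $\wh x_{t-\nu}$. Controllability implies that $[B\ \cdots\ A^{\nu-1}B]$ has rank $n$, so $\nu p\ge n$. Thus $\vartheta$ has $\nu+\nu mp>mn$ coordinates, and the matrix vanishes for some unit $\vartheta$. We conclude that $\lambda(Q^\circ)=0$.

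Let $M^\circ$ consist of the first $h$ coefficients of $Q^\circ$. For $h\ge K\log T$, we have $\|M^\circ-Q^\circ\|_2\le K/T$. By \eqref{eq:lip},
\begin{equation}\label{eq:far}
\lambda(M)\le K\|M-M^\circ\|_2^2+K/T^2 .
\end{equation}

\textbf{The cost of excitation:} Let $\mathcal L(M)=\sum_{t\le T}\ell_t(\xi_t^M)$ for filters of length $h$. Its derivative at $M^\circ$ in a coordinate direction $E$ is $\sum_t\langle\nabla\ell_t(\xi_t^{M^\circ}),(\Gamma Eb)_t\rangle$. By \eqref{eq:couple}, \eqref{eq:foc} and the truncation bound, the mean of this derivative is at most $Kh$ in absolute value. Lemma~\ref{lem:conc} then gives $\|\nabla\mathcal L(M^\circ)\|\lesssim\sqrt T$.

Apply strong convexity, then Lemma~\ref{lem:conc} with \eqref{eq:spec}, and then \eqref{eq:far}. Uniformly on $\M$,
\[
\mathcal L(M)-\mathcal L(M^\circ)\ge\frac\alpha2\sum_{t\le T}\|((M-M^\circ)b)_t\|^2-Z\sqrt T\ge c\lambda(M)T-Z'\sqrt T .
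\]

\textbf{Regret:} Let $\gamma=\kappa/(\kappa+2\|M^\circ\|_1)\ge c$ and $M'=(1-\gamma)M+\gamma M^\circ$. If $\|M\|_1\le\kappa/2$, then $M'\in\M$. By convexity,
\[
\reg_T(M)=\reg_T(M')+\mathcal L(M')-\mathcal L(M)\le\reg_T(M')-\gamma\big(\mathcal L(M)-\mathcal L(M^\circ)\big).
\]
Finally, $\reg_T(M')\lesssim\sqrt T$ by \eqref{eq:path}.\qed

\subsection{Finding $\nu$ from $n$}\label{app:nu}

Consider the matrix with $n$ columns and blocks $\mathrm{vec}\,G^{[j+l-1]}$ for $1\le j,l\le n$. As in Lemma~\ref{lem:inj}, its kernel consists of the polynomials of degree below $n$ that annihilate $A$. Its rank is therefore $\nu$.

Apply $u_t=u_t^o$ for $t<T_w$, where $T_w$ is a power of two, and estimate $G^{[l]}$ by the average of $y_tu_{t-l}^\top$. By Lemma~\ref{lem:conc} with $h=1$, the error is $\lesssim T_w^{-1/2}$. Suppose $T_w\ge K\log^{c_0}(e/\delta)$. Then, with probability at least $1-\delta$, exactly $\nu$ singular values of the estimated matrix exceed $T_w^{-1/4}$. As in \cite{LAHA}, this warm-up length is set using the system constants.

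Start \alg\ at epoch $\log_2T_w$. Consider the run that uses this warm-up and the true $\nu$. The proofs above apply unchanged to its later epochs, since the warm-up inputs satisfy $\|u_t\|\lesssim1$. By \eqref{eq:sc}, the warm-up adds $\lesssim T_w$ to \eqref{eq:path}. The actual run coincides with this run whenever $\nu$ is found correctly. All high-probability bounds therefore keep their form.

\section{Technical Lemmas and Theorems}\label{app:tech}

\begin{enumerate}
\item[(T1)] \emph{Burkholder's inequality} \cite{Bur}, combined with Minkowski's. For real martingale differences $X_k$ and $r\ge2$, we have $\|\sum_kX_k\|_{L^r}\le c_0r\,(\sum_k\|X_k\|_{L^r}^2)^{1/2}$.
\item[(T2)] \emph{The Maurey--Pisier inequality} \cite{Pis}. For an integrable, locally Lipschitz function $f$ of a standard Gaussian vector and $r\ge2$, we have $\|f-\E f\|_{L^r}\le c_0\sqrt r\,\big\|\|\nabla f\|\big\|_{L^r}$.
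\item[(T3)] \emph{Online gradient descent} \cite{Zin}. Run projected gradient descent with step $\eta$ on linear losses $f_t$ over a closed convex subset of a Hilbert space. For every $Q$ in the set,
\[
\sum\nolimits_t\big[f_t(Q_t)-f_t(Q)\big]\le\frac{\|Q_1-Q\|^2}{2\eta}+\frac\eta2\sum\nolimits_t\|\nabla f_t\|^2 .
\]
\item[(T4)] \emph{Linear quadratic control} \cite{LR}. Consider a fully observed linear system with a stable state matrix and i.i.d.\ centered Gaussian noise. Let the cost be a quadratic form in the state and input that is at least $\alpha\|u\|^2$. The Riccati equation then has a stabilizing solution, which depends continuously on the cost. The associated state feedback minimizes the stationary expected cost among causal, stationary, square-integrable inputs.
\end{enumerate}

\end{document}
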